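# Which Covariances Allow Benign Overfitting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartlett, Long, Lugosi and Tsigler showed that, for a fixed distribution on an infinite-dimensional space, minimum norm interpolation of noisy data is consistent only when the covariance eigenvalues are barely summable. They assumed that the principal components of the covariates are independent and subgaussian. We ask how much of this assumption their conclusion needs. Without it, the spectrum imposes no restriction: every covariance operator of infinite rank is the covariance of a distribution on which the label noise costs $O(1/\log n)$, and of a bounded distribution on which interpolation is consistent. Two much weaker assumptions each restore a restriction. Under arbitrary dependence, their effective rank lower bound holds, at the same rate, whenever each principal component has comparable $L^1$ and $L^2$ norms. Under arbitrary tails, independent symmetric components allow benign overfitting only if the tail sums of the eigenvalues decay more slowly than every power.

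## 1 Introduction

A linear predictor can fit noisy labels exactly and still be consistent. Bartlett, Long, Lugosi and Tsigler [1] described when this happens for the minimum norm interpolant, in terms of the eigenvalues $\lambda_k$ of the covariance. For a distribution that does not change with the sample size, their answer is restrictive. Among the spectra $\lambda_k=k^{-\alpha}\ln^{-\beta}(k+1)$, only those with $\alpha=1$ and $\beta>1$ are benign.

Their theorem assumes that the normalized principal components are both independent and subgaussian, and they ask how far the independence can be relaxed. We study what remains of the restriction on the spectrum when one or both assumptions are dropped.

If both are dropped, nothing remains. Given any summable sequence of positive eigenvalues, we construct a distribution with exactly that spectrum on which overfitting is benign. The noise contributes $O(1/\log n)$ to the risk, as it does in the example of [1], and the constant does not depend on the spectrum.

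If independence is dropped, the lower bound of [1] survives up to a constant. It needs only a weak condition on each principal component separately, and no condition on their joint law.

The most delicate case keeps independence and drops all control of the tails. The components may then be sparse, and the Gram matrix need not resemble a Gaussian one. For symmetric components, we show that the squared norm needed to interpolate pure noise must grow almost linearly in the sample size if overfitting is benign. This rules out every $\alpha>1$.

Earlier extensions of [1] have concentrated on upper bounds. Tsigler and Bartlett [2] removed independence from the upper bound but kept it in their lower bound on the variance. Lecué and Shang [3] and Barzilai and Shamir [4] proved upper bounds under weaker assumptions. Cheng and Montanari [5] obtained precise risk formulas under independence or a joint concentration property. Holzmüller [6], following Muthukumar et al. [7], proved the distribution-free lower bound $\sigma^2n/(p+1-n)$ in dimension $p$, which vanishes when $p=\infty$. Cheng et al. [8] observed that dependent features can overfit worse than their spectrum suggests. Section 4 discusses related results for kernels.

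Section 2 fixes notation and Section 3 states the results. Section 5 contains the proofs, with three calculations left to the appendices.

## 2 Definitions and Notation

Throughout, $\Sigma=\sum_{k\ge1}\lambda_kv_kv_k^\top$ is an operator on a separable Hilbert space $\mathbb H$. The $v_k$ are orthonormal, $\lambda_1\ge\lambda_2\ge\dots>0$, and $\sum_k\lambda_k<\infty$.

**Definition 1 (Design).** A *design with covariance $\Sigma$* is a random vector
$$x=\sum_k\sqrt{\lambda_k}\,z_kv_k$$
whose *components* $z_k$ are uncorrelated, with mean zero and variance one, and which lies in any given finite-dimensional subspace with probability zero.

Let $x_1,\dots,x_n$ be independent copies of $x$, forming the rows of $X$. Let $\zeta_k\in\mathbb R^n$ list their $k$th components, and put
$$A=XX^\top=\sum_k\lambda_k\zeta_k\zeta_k^\top,\qquad A_{-k}=A-\lambda_k\zeta_k\zeta_k^\top .$$
The last condition in Definition 1 makes these matrices almost surely invertible.

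The labels are $y_i=x_i^\top\theta^*+\varepsilon_i$, where $\theta^*\in\mathbb H$. The noise is i.i.d. and independent of $X$, with mean zero and variance $\sigma^2>0$. The minimum norm interpolant is $\hat\theta=X^\top A^{-1}\boldsymbol y$. Its excess risk $R(\hat\theta)=\|\Sigma^{1/2}(\hat\theta-\theta^*)\|^2$ satisfies
$$\mathbb ER(\hat\theta)=\mathbb E\big\|\Sigma^{1/2}(I-X^\top A^{-1}X)\theta^*\big\|^2+\sigma^2\,\mathbb EV_n,\qquad V_n=\sum_k\lambda_k^2\|A^{-1}\zeta_k\|^2 .$$
Here $V_n$ is the quantity $\operatorname{tr}(C)$ of [1].

As in [1, Appendix J], the first term is at most $\|\theta^*\|^2\,\mathbb E\|\Sigma-X^\top X/n\|$. It tends to zero for every design, by the law of large numbers for Hilbert–Schmidt operators. So the expected excess risk tends to zero exactly when the following holds.

**Definition 2 (Benign design).** A design is *benign* if $\mathbb EV_n\to0$.

**Definition 3 (Effective ranks [1]).** For $k\ge0$, let
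$$T_k=\sum_{j>k}\lambda_j,\qquad r_k=\frac{T_k}{\lambda_{k+1}},\qquad R_k=\frac{T_k^2}{\sum_{j>k}\lambda_j^2}.$$
Given $b\ge1$, let $k^*=\min\{k:r_k\ge bn\}$, with $\min\emptyset=\infty$.

The letter $c$ denotes universal constants, whose values may change from line to line.

## 3 Main Results

The first theorem shows that no spectrum rules out benign overfitting.

**Theorem 4.** *For every $\Sigma$, the following hold.*

1. *Some design with covariance $\Sigma$ has $\mathbb EV_n\le c/\log(n+1)$ for all $n\ge1$.*
2. *Some design with covariance $\Sigma$ is benign and has $\|x\|^2\le2\operatorname{tr}\Sigma$. If $\sum_k\lambda_k\log(1/\lambda_k)<\infty$, this design also has $\mathbb EV_n=O(1/\log n)$.*

The second theorem is a finite-sample lower bound that allows arbitrary dependence.

**Theorem 5.** *For any design and any $\nu>0$, put $\kappa_k=\mathbb E|z_k|$ and $\omega_k=\lambda_k/(\lambda_k+\nu)$. Then*
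$$\mathbb EV_n\ge\frac{n\left(\sum_k\omega_k^2\kappa_k^2\right)^2}{4\left(\sum_k\omega_k^2\right)\left(n+\sum_k\omega_k\right)^2}.\tag{1}$$
*In particular, if $\kappa_k\ge\kappa$ for all $k$, then*
$$\mathbb EV_n\ge\frac{\kappa^4}{32(2+b)^2}\min\left\{1,\ \frac{k^*}{n}+\frac{n}{R_{k^*}}\right\},\tag{2}$$
*where the minimum is $1$ if $k^*=\infty$.*

Up to the constant, (2) is the lower bound on the expected risk in [1, Theorem 4]. Its hypothesis holds whenever the $z_k^2$ are uniformly integrable.

The third theorem needs no control of the tails.

**Theorem 6.** *If a benign design has independent symmetric components, then $T_k=k^{-o(1)}$ as $k\to\infty$.*

### 3.1 Spectra and Distributional Assumptions

Take $\nu=\lambda_n$ in (1). Then $\omega_k\ge1/2$ for $k\le n$, and $\sum_k\omega_k^2\le\sum_k\omega_k\le n+r_n$. Hence every design satisfies
$$\mathbb EV_n\ge\frac1{64}\left(\frac1n\sum_{k\le n}\kappa_k^2\right)^2\left(2+\frac{r_n}n\right)^{-3}.\tag{3}$$
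Conversely, Appendix C deduces from [1] that the Gaussian design is benign when $r_k/k\to\infty$. Together with the theorems above, this gives the following.

**Corollary 7.**

1. *A benign design with covariance $\Sigma$ and $\inf_k\mathbb E|z_k|>0$ exists iff $r_k/k\to\infty$.*
2. *Suppose that $\lambda_k\asymp k^{-\alpha}\ln^{-\beta}(k+1)$ is summable. A benign design with covariance $\Sigma$ always exists. One with $\inf_k\mathbb E|z_k|>0$ exists iff $\alpha=1$. One with independent symmetric components exists iff $\alpha=1$.*

Inequality (3) shows what the designs of Theorem 4 must look like when $r_k=O(k)$: most components must carry their variance on rare events. Theorem 6 shows that, for $\alpha>1$, rare events do not help if the components are independent and symmetric.

The lower bound on $T_k$ in Theorem 6 cannot be raised. Given $\eta_k\downarrow0$ with $1/\ln(k+3)\le\eta_k<1$, the spectrum with trace one and $r_k=(k+1)/\eta_k$ exists by [1, Appendix I]. Its Gaussian design is benign, and
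$$T_k=\prod_{i<k}(1-1/r_i)\le k^{-\eta_k}.$$

No spectrum guarantees benign overfitting either. Multiply any design by an independent scalar $s>0$ with $\mathbb Es^2=1$ and $\mathbb Es^{-2}=\infty$. The covariance is unchanged, and $\mathbb EV_n$ is multiplied by $\mathbb Es^{-2}$.

## 4 Kernel methods

In kernel regression, the $z_k$ are the eigenfunctions of the kernel, evaluated at a random input. Multiplying the feature vector by a random sign centers it without changing $V_n$, so our results apply.

Mallinar et al. [9] and Zhou et al. [10] classified overfitting by the spectrum, using risk predictions that treat the eigenfunctions as independent Gaussians. The criterion $r_k/k\to\infty$ appears in [10]. These predictions give a positive limiting excess risk for power laws and an infinite one for exponential decay.

The proof of Theorem 4 shows that they can fail for every such spectrum. It gives a bounded, discontinuous kernel on $[0,1)$ with any prescribed eigenvalues, for which interpolation on uniform inputs has vanishing variance. Haas et al. [11] obtained consistent kernel interpolation in fixed dimension with kernels that change with $n$. Our kernel is fixed.

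In the other direction, inconsistency is known for Laplace, Sobolev and certain shift-invariant kernels [11–14]. Li, Zhang and Lin [15] proved a lower bound $n^{-\epsilon}$ under polynomial decay and an embedding condition. Inequality (3) gives a constant lower bound for any kernel with $r_k=O(k)$ and $\inf_k\kappa_k>0$. This includes all such kernels with uniformly bounded eigenfunctions, since $\kappa_k\ge1/\|z_k\|_\infty$.

## 5 Proof

### Outline

For Theorem 4, we build a system of unbalanced Haar functions [16] whose natural interpolation rule averages many labels at most test points. When the eigenvalues decay fast enough, the minimum norm interpolant has at most four times the variance of this rule. (A similar preference for the earliest available features occurs in the flat limit of smooth kernels [17].) We then split the given spectrum into rapidly decaying subsequences and mix the resulting designs.

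For Theorem 5, we show that flattening the top of the spectrum can only reduce $V_n$. The flattened problem is handled by the Cauchy–Schwarz inequality.

For Theorem 6, we follow $\operatorname{tr}A^{-1}$ as $n$ grows. If the design is benign, no single eigenvalue dominates this trace, and the trace is almost additive over examples. It then behaves like a sum of positive i.i.d. variables with no dominant term, which grows as $n$ times a slowly varying function [18].

### A Haar system with spread-out weights

We define nested partitions of $[0,1)$ into half-open intervals, called *cells*. Generation $0$ consists of $[0,1)$. For $j\ge1$, each cell $I$ of generation $j-1$ is cut from left to right into the following cells of generation $j$:

- for each $i=1,\dots,2^j$, a group of $3\cdot2^i$ *teeth*, each of length $2^{-j-2-i}|I|$;
- then two *cores*, each of length $|I|/8$.

We perform these cuts by binary splits. The teeth are split off one at a time from the left, and the last quarter of $I$ is split into the two cores. The intervals that get split are the *nodes of $I$*. They include $I$ itself, and each has two children.

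For each node $v$, let $h_v$ be supported on $v$ and constant on each child, with mean zero and unit norm in $L^2[0,1)$. Enumerate these functions as $h_1,h_2,\dots$, with ancestors first, and set $h_0=1$. This system is orthonormal. If $h_i=h_v$, then $\mathbf 1_v\in\operatorname{span}(h_0,\dots,h_{i-1})$.

Fix distinct points $u_1,\dots,u_n$. Call an interval *occupied* if it contains one of them, and call a node *active* if both its children are occupied. Let $\mathcal F$ be the span of $h_0$ and the finitely many $h_v$ with $v$ active. For $f\in\mathcal F$, write $m(v)$ for the mean of $f$ on $v$. Then:

- $f$ is constant on any node containing at most one sample point;
- if $v$ is inactive, both its children have mean $m(v)$;
- if $v$ is active, $m(v)$ is the length-weighted average of its children's means.

By induction upward, $m(v)$ is a convex combination of the values $f(u_l)$ with $u_l\in v$, for every occupied $v$. At a point $u$ outside the sample, $f(u)=m(v)$, where $v$ is the smallest occupied node containing $u$. So there are convex weights $w(u)\in\mathbb R^n$, depending only on the points, such that
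$$f(u)=\sum_lw_l(u)f(u_l)\qquad\text{for all }f\in\mathcal F.\tag{4}$$

The next lemma, proved in Appendix A, shows that these weights are spread out.

**Lemma 8.** *If $u_1,\dots,u_n$ are independent and uniform, then*
$$\mathbb E\int_0^1\|w(u)\|^2\,du\le\frac c{\log(n+1)}.$$

### Rapidly decaying eigenvalues

Call a positive sequence $(\gamma_i)_{i\ge0}$ *lacunary* if
$$\gamma_i\|h_i\|_\infty^2\le2^{-i-2}\gamma_{i-1}\qquad\text{for all }i\ge1 .$$
Such a sequence is decreasing. The feature map $\phi(u)=(\sqrt{\gamma_i}\,h_i(u))_{i\ge0}$ satisfies $\|\phi(u)\|^2\le2\gamma_0$. It maps distinct points to linearly independent vectors, because the indicator of each cell is a finite combination of the $h_i$.

**Lemma 9.** *Let $(\gamma_i)$ be lacunary. Let $\hat f$ be the prediction function of the minimum norm interpolant of $\boldsymbol y\in\mathbb R^n$ on $\phi(u_1),\dots,\phi(u_n)$. Then*
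$$\|\hat f\|_{L^2}\le2\,\|w^\top\boldsymbol y\|_{L^2}.$$

*Proof.* The interpolant is a linear combination of the $\phi(u_l)$. Hence $\hat f=\sum_ia_ih_i$ with $a_i=\gamma_i\ell(h_i)$, where the functional $\ell$ is a linear combination of evaluations at the sample points.

Suppose that $h_i=h_v$ with $v$ inactive. On the sample, $h_i$ equals a multiple of $\mathbf 1_v$, with a factor of size at most $\|h_i\|_\infty$. By the Cauchy–Schwarz inequality,
$$|\ell(\mathbf 1_v)|=\Big|\sum_{j<i}\langle\mathbf 1_v,h_j\rangle\frac{a_j}{\gamma_j}\Big|\le\frac{\|\hat f\|_{L^2}}{\gamma_{i-1}} .$$
Therefore $|a_i|\,\|h_i\|_\infty\le2^{-i-2}\|\hat f\|_{L^2}$.

It follows that the sum $g$ of the inactive terms of $\hat f$ has $\|g\|_\infty\le\|\hat f\|_{L^2}/4$. Applying (4) to $\hat f-g\in\mathcal F$ gives
$$\hat f=w^\top\boldsymbol y+g-\sum_lw_l\,g(u_l).$$
The weights are convex, so $\|\hat f\|_{L^2}\le\|w^\top\boldsymbol y\|_{L^2}+\|\hat f\|_{L^2}/2$. ∎

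The variance $V_n$ is the sum of $\|\hat f\|^2_{L^2}$ over the label vectors $\boldsymbol y=e_1,\dots,e_n$. So for every lacunary sequence and uniform inputs, Lemmas 8 and 9 give
$$\mathbb EV_n\le c/\log(n+1).\tag{5}$$

### Using every eigenvalue

*Proof of Theorem 4.* We first construct a bijection $(t,i)\mapsto k(t,i)$ from $\{t\ge1,\ i\ge0\}$ to the positive integers, such that $(\lambda_{k(t,i)})_{i\ge0}$ is lacunary for every $t$. List the pairs so that $(t,i-1)$ precedes $(t,i)$. Assign to $(t,0)$ the smallest unused index. Assign to $(t,i)$, for $i\ge1$, any unused index whose eigenvalue is small enough. Every index is eventually used, because there are infinitely many pairs $(t,0)$.

Let $(\pi_t)$ be positive probabilities. Independently draw a type $t$ from $\pi$, a uniform point $u\in[0,1)$ and a uniform sign, and set
$$x=\pm\,\pi_t^{-1/2}\sum_{i\ge0}\sqrt{\lambda_{k(t,i)}}\;h_i(u)\,v_{k(t,i)} .$$
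This vector has mean zero, and it has covariance $\Sigma$ because the $h_i$ are orthonormal. A finite-dimensional subspace contains $x$ for only finitely many $(t,u)$. Thus $x$ is a design.

Different types lie in orthogonal subspaces, so interpolation treats them separately. Neither the signs nor the common scale within a type affects the variance. Let $n_t$ be the number of examples of type $t$. By (5),
$$\mathbb EV_n\le c\sum_t\pi_t\,\mathbb E\frac1{\log(n_t+2)}\le\frac c{\log(n+1)}+c\sum_{t:\,\pi_t<n^{-1/2}}\pi_t .$$
The last step uses $\Pr(n_t<n\pi_t/2)\le e^{-n\pi_t/8}$.

For Part 1, take $\pi_t=2^{-t}$. For Part 2, take $\pi_t$ proportional to $\lambda_{k(t,0)}$. Then $\|x\|^2\le2\lambda_{k(t,0)}/\pi_t\le2\operatorname{tr}\Sigma$. The last sum above tends to zero, and it is at most $(2/\log n)\sum_t\pi_t\log(1/\pi_t)$. ∎

### Lower bound without independence

*Proof of Theorem 5.* For $m=1,2$, let
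$$d_m=\sum_k\omega_k^m,\qquad K_m=\sum_k\omega_k^m\zeta_k\zeta_k^\top .$$

We first flatten the spectrum. Fix $\boldsymbol y$, and consider the sequences $a$ with $\sum_ka_k\zeta_k=\boldsymbol y$ and $\sum_ka_k^2/\lambda_k<\infty$. Among them, $a_k=\lambda_k\zeta_k^\top A^{-1}\boldsymbol y$ minimizes $\sum_ka_k^2/\lambda_k$. Similarly, $a_k'=\omega_k\zeta_k^\top K_1^{-1}\boldsymbol y$ minimizes
$$\sum_k\frac{a_k^2}{\omega_k}=\sum_ka_k^2+\nu\sum_k\frac{a_k^2}{\lambda_k}.$$
Comparing the two minimizers gives $\|a'\|\le\|a\|$. Summing the squares over $\boldsymbol y=e_1,\dots,e_n$ shows that $V_n\ge\operatorname{tr}(K_1^{-2}K_2)$. Since $\mathbb E\operatorname{tr}K_2=nd_2$, the Cauchy–Schwarz inequality gives
$$\mathbb EV_n\ge\frac{\big(\mathbb E\operatorname{tr}(K_1^{-1}K_2)\big)^2}{nd_2}.\tag{6}$$

The trace in (6) is unchanged if the examples are rescaled. Multiply each example by its own value of
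$$s=\Big(1+\frac1{d_1}\sum_k\omega_kz_k^2\Big)^{-1/2},$$
and call the resulting matrices $\tilde K_m$. Then $\mathbb E\operatorname{tr}\tilde K_2=nD$, where $D=\sum_k\omega_k^2\,\mathbb E[s^2z_k^2]$. Because $\mathbb Es^{-2}=2$, we have $\mathbb E[s^2z_k^2]\ge\kappa_k^2/2$. Hence $D\ge\frac12\sum_k\omega_k^2\kappa_k^2$.

The diagonal entries of $\tilde K_1$ are at most $d_1$. For an off-diagonal entry, Bessel's inequality gives
$$\mathbb E\big[(\tilde K_1)_{12}(\tilde K_2)_{12}\big]=\sum_{j,k}\omega_j\omega_k^2\big(\mathbb E[s^2z_jz_k]\big)^2\le\sum_k\omega_k^2\,\mathbb E[s^4z_k^2]\le D .$$
So $\mathbb E\operatorname{tr}(\tilde K_1\tilde K_2)\le nD(d_1+n)$. By Cauchy–Schwarz again,
$$\mathbb E\operatorname{tr}(\tilde K_1^{-1}\tilde K_2)\ge\frac{(\mathbb E\operatorname{tr}\tilde K_2)^2}{\mathbb E\operatorname{tr}(\tilde K_1\tilde K_2)}\ge\frac{nD}{n+d_1}.$$
Substituting in (6) proves (1).

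If $\kappa_k\ge\kappa$ for all $k$, then (1) gives $\mathbb EV_n\ge\kappa^4nd_2/(4(n+d_1)^2)$. We use two choices of $\nu$.

- If $k=\min\{k^*,n\}\ge1$, take $\nu=\lambda_k$. Then $d_1\le k+r_{k-1}\le(1+b)n$ and $d_2\ge k/4$.
- If $k^*\le n$, take $\nu=T_{k^*}/(bn)\ge\lambda_{k^*+1}$. Then $d_1\le(1+b)n$ and $d_2\ge b^2n^2/(4R_{k^*})$.

The larger of the resulting bounds gives (2). ∎

### Lower bound without tail conditions

Assume now that the components are independent and symmetric, and that $\mathbb EV_n\to0$. Put
$$Y_n=\operatorname{tr}A^{-1},\qquad\rho_n=\|A^{-1}\|/Y_n\le1 .$$
The first step removes one component, as in [1, Lemma 8].

**Lemma 10.** $\mathbb E\rho_n\to0$.

*Proof.* Let $G=A_{-1}^{-1}$, which is independent of $\zeta_1$. By the Sherman–Morrison formula,
$$\sqrt{V_n}\ge\frac{\lambda_1\|G\zeta_1\|}{1+\lambda_1\zeta_1^\top G\zeta_1}.$$

For any unit vector $e$, the inequalities of Khintchine and Jensen give $\mathbb E|e^\top\zeta_1|\ge\kappa_1/c>0$. By the Paley–Zygmund inequality, $\Pr(|e^\top\zeta_1|\ge\eta)\ge2\eta$ for some $\eta>0$ that depends only on the law of $z_1$.

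Apply this to a top eigenvector of $G$, and apply Markov's inequality to $\zeta_1^\top G\zeta_1$. Conditionally on $G$, with probability at least $\eta$,
$$\sqrt{V_n}\ge\frac{\eta\lambda_1\|G\|}{1+\lambda_1\operatorname{tr}(G)/\eta}.$$
Also, $\operatorname{tr}G\ge Y_n\ge n^2/\operatorname{tr}A\to\infty$ in probability. Since $\mathbb EV_n\to0$, we conclude that $\|G\|/\operatorname{tr}G\to0$ in probability.

Finally, $G-A^{-1}$ is positive semidefinite and has rank at most one. So $\|A^{-1}\|\le\|G\|$ and $Y_n\ge\operatorname{tr}G-\|G\|$. The lemma follows by bounded convergence. ∎

For $\nu>0$, define
$$H=\nu(A+\nu I)^{-1},\qquad N=N_n(\nu)=\operatorname{tr}H,\qquad h=\|H\|\le1 .$$
Adding $\nu$ to the eigenvalues of $A$ brings their ratios closer to one. Hence $h\le\rho_nN$, and
$$hNe^{-N}\le\rho_n.\tag{7}$$
We also have
$$0\le e^{-N}-e^{-\nu Y_n}\le2\rho_n.\tag{8}$$
Indeed, $N\le\nu Y_n\le N/(1-h)$. If $h\le1/2$, the difference is at most $2hNe^{-N}$. If $h>1/2$, it is at most $1/N\le2\rho_n$.

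The next lemma is the main estimate. It shows that a new example changes $N$ by little more than its own diagonal entry, whatever the tails of the components. The proof is in Appendix B.

**Lemma 11.** *Let $n\ge2$ and $N'=N_{n-1}(\nu)$. Then $N-N'=H_{nn}+\Gamma\le h$, where $\Gamma\ge0$ and*
$$\mathbb E\big[e^{-N'}\Gamma\big]\le\frac cn\,\mathbb EV_n .$$

We use it to compare the Laplace transforms $L_n(\tau)=\mathbb E\exp(-\tau Y_n/n)$.

**Lemma 12.** *There is a sequence $\epsilon_n\to0$ such that $L_{2n}(\tau)\ge L_n(\tau)-\epsilon_n$ for all $\tau>0$.*

*Proof.* Let $\Phi_n=\mathbb E\exp(-N_n(\tau/n))$. We pass from $\Phi_{n-1}$ to $\Phi_n$ in two steps.

First, add the $n$th example, keeping $\nu=\tau/(n-1)$. By Lemma 11 and exchangeability,
$$\Phi_{n-1}-\mathbb Ee^{-N}\le\mathbb E\big[e^{-N'}(H_{nn}+\Gamma)\big]\le\frac1n\mathbb E\big[Ne^{h-N}\big]+\frac cn\mathbb EV_n .$$

Second, lower $\nu$ to $\tau/n$. An eigenvalue $\mu$ of $H$ decreases by $\mu(1-\mu)/(n-\mu)\ge\mu(1-h)/n$. Hence
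$$\Phi_n-\mathbb Ee^{-N}\ge\frac1n\mathbb E\big[N(1-h)e^{-N}\big].$$

Since $e^h-1+h\le3h$, these two bounds and (7) give
$$\Phi_n-\Phi_{n-1}\ge-\frac cn\big(\mathbb E\rho_n+\mathbb EV_n\big).$$
Sum this inequality over the sample sizes $n+1,\dots,2n$, and use (8) at both ends. The error does not depend on $\tau$, and it tends to zero by Lemma 10. ∎

*Proof of Theorem 6.* The entry $(A^{-1})_{ii}$ is the inverse squared distance from $x_i$ to the span of the other examples, so it can only grow when examples are added. Thus $Y_{2n}$ is at least the sum of two independent copies of $Y_n$, and $L_{2n}(2\tau)\le L_n(\tau)^2$. By Lemma 12,
$$\operatorname{Var}\big(e^{-\tau Y_n/n}\big)=L_n(2\tau)-L_n(\tau)^2\le\epsilon_n\qquad\text{for all }\tau>0 .$$
Choose $\tau_n$ so that $L_n(\tau_n)=1/e$. The variance bound then implies
$$\tau_nY_n/n\to1\quad\text{in probability}.\tag{9}$$

Lemma 12 also gives $L_{2n}(\tau_n)\ge1/e-\epsilon_n$. In view of (9), this forces $\limsup_n\tau_n/\tau_{2n}\le1$. Therefore $\tau_{2^j}\ge2^{-o(j)}$.

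It remains to relate $\tau_n$ to the spectrum. Let $n=2k$ and $A_k=\sum_{j>k}\lambda_j\zeta_j\zeta_j^\top$. Since $A-A_k$ has rank at most $k$, the $k$ smallest eigenvalues of $A$ sum to at most $\operatorname{tr}A_k$. So $Y_{2k}\ge k^2/\operatorname{tr}A_k$.

Now $\mathbb E\operatorname{tr}A_k=2kT_k$, so Markov's inequality gives $Y_{2k}/(2k)\ge1/(8T_k)$ with probability at least $1/2$. By (9), $T_k\ge\tau_{2k}/16$ for all large $k$. Hence $T_{2^j}\ge2^{-o(j)}$, and the theorem follows because $T_k$ is decreasing. ∎

## 6 Conclusions and Further Work

For a fixed infinite-dimensional problem, the covariance alone neither prevents nor guarantees benign overfitting. The narrow range of spectra found in [1] depends on the distribution, although it needs much less than was assumed there. For power laws with logarithmic factors, it follows from comparability of the $L^1$ and $L^2$ norms of each component. It also follows from independence and symmetry, with no moment condition beyond the variance.

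Theorem 6 leaves three questions open. Its proof uses symmetry, and we do not know whether that is necessary. It also uses convergence of the expected risk, so it does not exclude convergence in probability alone. Finally, its condition is weaker than $r_k/k\to\infty$ for irregular spectra, and we have not determined exactly which of those admit a benign design with independent components.

## A Proof of Lemma 8

For an occupied cell $I$, let $d(I)$ be the largest $d\ge0$ such that all $2^d$ cells reached from $I$ by choosing a core $d$ times in succession are occupied.

**The weights in one cell.** Suppose that $I$ has generation $j$ and $d(I)\ge d$. We claim that, for every occupied node $v$ of $I$, each coefficient of the convex combination $m(v)$ is at most $\max\{2^{-j},2^{-d}\}$.

This is trivial for $d=0$. For $d\ge1$, both cores are occupied, and the last node of $I$ halves their coefficients. The claim for that node follows by induction on $d$. Each step upward from there either changes nothing, or shrinks the existing coefficients and brings in one tooth. That tooth has length at most $2^{-j-4}|I|$, within a node of length at least $|I|/4$. Its total coefficient is therefore at most $2^{-j}$, which proves the claim.

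Let $u$ be an independent uniform point, and let $I_j$ be its cell of generation $j$. Let $J$ be the last $j$ for which $I_j$ is occupied. The squared norm of a convex weight vector is at most its largest entry, so
$$\|w(u)\|^2\le2^{-J}+\sum_{j\ge0}2^{-d(I_j)}\mathbf 1\{I_j\text{ occupied}\}.\tag{10}$$

**The contribution of a fixed cell.** Let $s=n|I|$. The cell $I$ is occupied with probability at most $s$. If $s\ge1$, take $d=\lfloor\frac14\log_2s\rfloor$. The probability that one of its $2^d$ iterated cores is empty is at most $2^de^{-s8^{-d}}\le s^{1/4}e^{-s^{1/4}}$. Hence
$$\mathbb E\big[2^{-d(I)}\mathbf 1\{I\text{ occupied}\}\big]\le c\min\{s,s^{-1/4}\}.\tag{11}$$

**The sizes of the cells.** We have $|I_j|=2^{-S_j}$, where $S_j$ is a sum of $j$ independent integer steps. The $l$th step equals $3$ with probability $1/4$, corresponding to a core. Otherwise it is uniform on the $2^l$ values $l+3,\dots,l+2+2^l$. In particular, $S_j\le6\cdot2^j$.

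Conditioning on the last generation in which a tooth was chosen gives
$$\max_t\Pr(S_j=t)\le\sum_{l=0}^j4^{-(j-l)}2^{-l}\le2^{1-j}.$$
Only generations with $6\cdot2^j\ge t$ can have $S_j=t$. Therefore $\sum_j\Pr(S_j=t)\le c/(t+1)$. By (11), the sum in (10) has expectation at most
$$c\sum_{t\ge0}\frac{2^{-|t-\log_2n|/4}}{t+1}\le\frac c{\log(n+1)}.$$

For the first term of (10), we may assume that $n$ is large. Let $j_0$ be the largest integer with $6\cdot2^{j_0}\le\frac12\log_2n$. Then $|I_{j_0}|\ge n^{-1/2}$, so
$$\mathbb E2^{-J}\le2^{-j_0}+e^{-\sqrt n}\le c/\log n.\qquad∎$$

## B Proof of Lemma 11

Rescaling $x$ does not change $V_n$, so we may take $\nu=1$ and $H=(I+A)^{-1}$. Let $H'$ be the same matrix for the first $n-1$ examples, padded with a zero row and column. The block inverse formula gives
$$H=H'+uu^\top,\qquad u=He_n/\sqrt{H_{nn}} .$$
Thus $N-N'=\|u\|^2\le h$. Moreover, $\|u\|^2=H_{nn}+\Gamma$, where $\Gamma=\sum_{i<n}u_i^2$.

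**Reduction to sign changes.** Condition on the first $n-1$ examples and on the absolute values of the components of $x_n$. The signs of these components are independent and uniform. Changing all of them negates $(u_i)_{i<n}$, so this vector has conditional mean zero.

Let $u^{(k)}$ be the value of $u$ after changing only the $k$th sign. The Poincaré inequality on the discrete cube, which follows from the Walsh expansion, gives
$$\mathbb E_{x_n}\Gamma\le\frac14\sum_k\mathbb E_{x_n}\|u-u^{(k)}\|^2.\tag{12}$$

**Dependence on one entry.** Fix $k$, and let $z$ be the $k$th component of $x_n$. Put $G=G_k=(I+A_{-k})^{-1}$. As above, $G=G'+pp^\top$, where $G'$ is the padded matrix for the first $n-1$ examples and $p=Ge_n/\sqrt{G_{nn}}$. Define
$$\xi=\sqrt{\lambda_k}\,\zeta_k,\qquad s=\sqrt{1+\xi^\top G'\xi},\qquad q=G'\xi/s,\qquad t=p^\top\xi/s .$$
Then $t=\beta+\alpha z$ with $\alpha=\sqrt{\lambda_kG_{nn}}/s$. None of $\alpha,\beta,p,q,G$ depends on $z$.

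The Sherman–Morrison formula gives
$$H'=G'-qq^\top,\qquad H=G-\frac{(q+tp)(q+tp)^\top}{1+t^2}.$$
Note that $\|p\|,\|q\|\le1$ and $q_n=0$. Subtracting the two formulas identifies $u$:
$$u=\frac{p-tq}{\sqrt{1+t^2}}.\tag{13}$$

Let $a_k=\lambda_kH\zeta_k$, and write $a_{kn}$ for its last entry. The same formulas give
$$\sqrt{G_{nn}}\,a_k=\alpha\,\frac{q+tp}{1+t^2},\qquad a_{kn}=\frac{\alpha t}{1+t^2}.$$
Hence $\alpha q/(1+t^2)=\sqrt{G_{nn}}\,a_k-a_{kn}p$, and
$$\alpha^2\,\frac{\|q\|^2+t^2}{(1+t^2)^2}\le2G_{nn}\|a_k\|^2+3a_{kn}^2.\tag{14}$$

**Averaging over that entry.** Put
$$M=\frac{\|q\|^2+\beta^2}{1+\beta^2}\ge\max\Big\{\|q\|^2,\ \frac{\beta^2}{1+\beta^2}\Big\}.$$
Let $t_\pm=\beta\pm\alpha z$ and $\ell_\pm=\sqrt{1+t_\pm^2}$. Then
$$(\ell_++\ell_-)^2\ge2(1+\beta^2+\alpha^2z^2),\qquad\ell_+\ell_-\ge\sqrt{1+\beta^2}.$$
We also have
$$\Big|\frac1{\ell_+}-\frac1{\ell_-}\Big|=\frac{4|\alpha\beta z|}{\ell_+\ell_-(\ell_++\ell_-)},\qquad\Big|\frac{t_+}{\ell_+}-\frac{t_-}{\ell_-}\Big|\le\frac{4|\alpha z|}{\ell_++\ell_-}.$$
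The second bound follows by applying the Euclidean Dunkl–Williams inequality [19],
$$\Big\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\Big\|\le\frac{2\|v-v'\|}{\|v\|+\|v'\|},$$
to the vectors $(1,t_\pm)$. By (13) and Jensen's inequality,
$$\mathbb E_z\|u-u^{(k)}\|^2\le32M\,\mathbb E_z\frac{\alpha^2z^2}{1+\beta^2+\alpha^2z^2}\le\frac{32M\alpha^2}{1+\beta^2+\alpha^2}.\tag{15}$$

On the other hand, the event $\{z^2\le2,\ \beta z\ge0\}$ has probability at least $1/4$. On this event, $t^2\ge\beta^2$ and $1+t^2\le4(1+\beta^2+\alpha^2)$. Since $(\|q\|^2+t^2)/(1+t^2)$ is nondecreasing in $t^2$,
$$\mathbb E_z\frac{\|q\|^2+t^2}{(1+t^2)^2}\ge\frac M{16(1+\beta^2+\alpha^2)}.\tag{16}$$
Combining (14), (15) and (16),
$$\mathbb E_z\|u-u^{(k)}\|^2\le c\,\mathbb E_z\big[(G_k)_{nn}\|a_k\|^2+a_{kn}^2\big].$$

**Summing over components.** Insert this bound in (12) and multiply by $e^{-N'}$, which does not depend on $x_n$. Using $e^{-N'}\le e^{1-N}$ and then exchangeability of the examples,
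$$\mathbb E\big[e^{-N'}\Gamma\big]\le\frac cn\,\mathbb E\Big[e^{-N}\sum_k(\operatorname{tr}G_k+1)\|a_k\|^2\Big].$$
The matrix $G_k-H$ has rank at most one and norm at most one, so $\operatorname{tr}G_k\le N+1$. Also $\sum_k\|a_k\|^2\le V_n$, because $H^2\preceq A^{-2}$. The bound $(N+2)e^{-N}\le2$ completes the proof. ∎

## C Gaussian designs

Suppose that $r_k/k\to\infty$ and that the design is Gaussian. We show that $\mathbb EV_n\to0$.

By [1, Lemma 11] with $l=k$, there are constants $b,c$ with the following property. If $k\le n/c$ and $r_k\ge bn$, then with probability at least $1-7e^{-n/c}$,
$$V_n\le c\left(\frac kn+\frac n{R_k}\right).$$
Take $k=\lfloor\epsilon n\rfloor$ for a small fixed $\epsilon>0$. Since $R_k\ge r_k$, this bound is $c\epsilon+o(1)$. By Cauchy–Schwarz, it now suffices to show that $\mathbb EV_n^2$ grows at most polynomially.

We have $V_n\le\lambda_1\operatorname{tr}A^{-1}$. The quantity $1/(A^{-1})_{ii}$ is the squared distance from $x_i$ to the span of the other $n-1$ examples. By eigenvalue interlacing, it stochastically dominates $T_n\sum_{j>n}p_jg_j^2$, where $p_j=\lambda_j/T_n$ and the $g_j$ are independent standard Gaussians.

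For large $n$, we have $p_j\le1/r_n\le1/5$. The weighted AM–GM inequality and Jensen's inequality then give
$$\mathbb E\Big(\sum_{j>n}p_jg_j^2\Big)^{-2}\le\prod_{j>n}\mathbb E|g_j|^{-4p_j}\le\big(\mathbb E|g_1|^{-4/5}\big)^5<\infty .$$

Finally, $T_{k+1}/T_k=1-1/r_k\ge k/(k+1)$ for all large $k$, so $1/T_n=O(n)$. Hence $\mathbb EV_n^2=O(n^4)$. ∎
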